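# Minimax Regret of Adaptive Batching with Multi-Step Lookahead Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic tabular reinforcement learning in which the agent can inspect the realized rewards and transitions up to $\ell$ steps ahead, in batches whose lengths it chooses. For $S$ states, horizon $H$ and $K$ episodes, Merlis (2026) proved a regret bound of $\tilde O(\sqrt{H^3SK\ell}+H^3S^2\ell)$ against the best adaptive batching policy and left the dependence on $\ell$ open. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{H^3SK}+H^2S^2)$ under the same feedback, with adversarial initial states. For large $K$, we prove a matching $\Omega(\sqrt{H^3SK})$ lower bound for all $\ell\le H/2$, and for all $\ell\le H-1$ when $S\ge H$. In these regimes, the lookahead range affects the minimax regret by at most logarithmic factors.

## 1 Introduction

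In reinforcement learning (RL) with lookahead information, an agent sees the outcomes of its possible actions several steps before it takes them, much as a driver sees the traffic on nearby roads. Planning optimally with a sliding window of such information is NP-hard in discounted problems [3]. Merlis [1] therefore introduced *adaptive batching policies* (ABPs). An ABP picks a state-dependent length $B\le\ell$, observes $B$ steps, and plays them all before looking again. The best ABP can be found by dynamic programming.

The cost of learning it is less well understood. The upper bound in [1] has leading term $\sqrt{H^3SK\ell}$, while the lower bound suggested there is $\sqrt{H^3SK/\ell}$. That paper attributes part of the gap to the feedback, and obtains $\sqrt{H^3SK}$ when the learner also sees the steps beyond its chosen batch. It also hypothesizes that the regret decreases for large $\ell$.

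In this work, we close the gap from both sides. We show that the additional feedback is unnecessary: a bonus that combines several resolutions of the batch length removes a factor $\sqrt\ell$ from the leading term and a factor $H\ell$ from the second term, up to logarithms. We then construct environments in which this rate is unavoidable, even when the lookahead is only one step shorter than the episode.

### 1.1 Related Work

Regret minimization with one-step lookahead was studied in [2]. For several steps, the closest work is [1], whose model and Bellman equations we use. Lu et al. [4] consider predictions that arrive on a fixed schedule and learn from a generative model. Pla et al. [3] compete with the best sliding-window policy in discounted problems. Their learner observes the transitions of all states, and its running time is exponential in $\ell$, so their guarantee is not comparable to ours.

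A long batch reveals all shorter ones, which is a form of graph feedback. For stochastic bandits, elimination achieves regret governed by the independence number of the graph [6]. For RL, Dann et al. [5] prove a lower bound in terms of the independence number, but their upper bound uses the largest acyclic subgraph. Here these quantities have orders $SH$ and $SH\ell$, so that analysis does not remove $\ell$. Gong and Simchi-Levi [7] handle one-sided feedback in RL under monotonicity and concavity assumptions that we do not have.

We borrow several tools. Bonuses proportional to an inverse count, and the resulting *quasi-optimism*, are due to Lee and Oh [8]. The covering of end-of-batch values follows [1]. Decreasing value estimates and total-variance arguments are standard [9, 10]. Our lower bounds use testing arguments familiar from [12, 13]. The new ingredients are the dyadic bonus, its analysis (Lemmas 5–7), and the mechanisms that make looking ahead costly in the hard instances.

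## 2 Setting

An episodic MDP has $S$ states, $A$ actions and horizon $H$. At each step $h$, a reward in $[0,1]$ and a next state are drawn for every state-action pair. Their unknown joint law may depend on $h$. As in [1], draws are independent across steps and episodes, but may be correlated within a step.

A *node* is a pair $x=(h,s)$, and is terminal if $h=H+1$. We write $c(x)=H-h+1$ and $\ell_h=\min\{\ell,H-h+1\}$, where $1\le\ell\le H$.

**Lookahead information.** The $B$-step lookahead $I$ from $x$ lists the realized rewards and states along every sequence of $B$ actions from $x$. It reveals no outcomes at unreachable states.

**Adaptive batching policies.** When a batch starts at $x=(h,s)$, an ABP picks $B(x)\in[\ell_h]$, observes the $B(x)$-step lookahead, and chooses $B(x)$ actions based on it. The next batch starts at the resulting node. For a function $V$ on nodes, define
$$\mathfrak Q(x,B;I,V)=\max\{R+V(x')\},\qquad TV(x,B)=\mathbb E_I[\mathfrak Q(x,B;I,V)].$$
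The maximum is over sequences of $B$ actions, where $R$ is the total reward of the sequence under $I$ and $x'$ is its endpoint. The map $V\mapsto\mathfrak Q$ is monotone and commutes with adding constants.

By [1, Proposition 1], the optimal ABP value satisfies
$$V^*(x)=\max_{B\in[\ell_h]}TV^*(x,B),$$
with $V^*=0$ at terminal nodes. It is attained by the ABP $\pi^*$ that picks a maximizer $B^*(x)$ and then actions attaining $\mathfrak Q(x,B^*(x);I,V^*)$.

**Performance criterion.** Episode $k$ starts at a node $x_1^k=(1,s_1^k)$ chosen by an adversary who sees the past. The learner plays an ABP $\pi^k$ and observes only the batches it requests. Its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*(x_1^k)-V^{\pi^k}(x_1^k)\big).$$

## 3 Learning the Optimal ABP

Every batch of length at least $B$ from $x$ gives, by truncation, a sample of the $B$-step lookahead. Let $n^k(x,B)$ be one plus the number of such samples before episode $k$. Let $\hat T^kV(x,B)$ be the average of $\mathfrak Q(x,B;I,V)$ over them, or zero if there are none.

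A *dyadic block* is a set $\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\ge0$. Let $\langle u\rangle_j$ be the first element of the block of length $2^j$ that contains $u$. Our bonus is proportional to
$$\beta^k(x,B)=\sum_{j=0}^{m-1}\frac1{n^k(x,\langle B\rangle_j)},\qquad m=\lceil\log_2\ell\rceil+1 .$$
Counts increase with $k$ and decrease with $B$. Hence $\beta^k$ is non-increasing in $k$, and $1/n^k\le\beta^k\le m/n^k$. Set
$$L=\Big\lceil\log_2\frac{32SH^3K^2}{\delta}\Big\rceil,\quad \rho=\frac{2^{-16}}{mL},\quad \eta=\min\Big\{mL^{5/2}\sqrt{\tfrac S{HK}},\ \frac{\rho}{SH}\Big\},\quad \gamma=\frac{2^{13}L^2}{\eta}.$$

> **Algorithm 1: Dyadic Adaptive Lookahead (DAL).**
> Initialize $\bar Q^0(x,B)=c(x)$. For $k=1,\dots,K$:
> 1. Set $\bar V^k=0$ at terminal nodes. For $h=H,\dots,1$, all $x=(h,s)$ and all $B\in[\ell_h]$, compute
> $$\bar Q^k(x,B)=\min\Big\{\bar Q^{k-1}(x,B),\ \tfrac1K\Big\lceil K\big(\hat T^k\bar V^k(x,B)+\gamma\beta^k(x,B)\big)\Big\rceil\Big\},$$
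> and set $\bar V^k(x)=\max_B\bar Q^k(x,B)$.
> 2. When a batch starts at $x$, choose the **largest** maximizer $B^k(x)$ of $\bar Q^k(x,\cdot)$. Observe $I$ and play actions attaining $\mathfrak Q(x,B^k(x);I,\bar V^k)$.
> 3. Store all prefixes of the observed batches.

**Theorem 1.** *For any $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, DAL satisfies*
$$\mathrm{Reg}(K)=O\big(m^2L^{7/2}\sqrt{H^3SK}+m^4L^7H^2S^2\big)=\tilde O\big(\sqrt{H^3SK}+H^2S^2\big).$$

The proof is in Appendices A–C. If $K$ is unknown, the doubling trick applies.

The main obstacle is the order in which lengths are tried. An optimistic learner may try $B=1,2,3,\dots$ in turn, and then sharing samples saves nothing. Forcing a longer batch is also unsafe, since the batch may end at a bad time.

With the dyadic bonus, playing one length also lowers the bonuses of some larger lengths. A learner that moves upward slowly therefore keeps playing lengths whose bonus has recently dropped (Lemma 6). Such drops propagate backwards and lower the estimated values (Lemma 5). But the estimates are monotone, so each can undergo only polylogarithmically many significant relative changes (Lemma 7).

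**Comparison to AL-UCB.** The algorithm of [1] has regret $O(L\sqrt{H^3SK\ell}+L^2H^3S^2\ell)$. Theorem 1 improves the polynomial factors in both terms. It has more logarithmic factors, so the leading term in [1] remains smaller for very small $\ell$.

**Tightness for $\ell>1$.** The next two results hold for every learner that follows the batching protocol, including randomized and history-dependent ones. Both assume $A\ge2$ and are proved in Appendix E.

**Theorem 2.** *Let $S\ge12$ and $\ell\le H-4$. Suppose that either*

*(a) $K\ge SH^5\ell^2$, or*

*(b) $K\ge SH$, $S\ge4\ell+4$ and $\ell\le H/2$.*

*Then every learner has expected regret at least $10^{-4}\sqrt{H^2(H-\ell)SK}$ in some environment with a fixed initial state. In case (b), this holds even if the full lookahead from every batch start is revealed after each episode.*

**Theorem 3.** *Let $S\ge H\ge32$, $H/2\le\ell\le H-1$ and $K\ge S^3H^{13}$. Then every learner has expected regret at least $10^{-4}\sqrt{H^3SK}$ in some environment with i.i.d. initial states.*

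Thus, for large $K$, the minimax regret is $\tilde\Theta(\sqrt{H^3SK})$ for all $\ell\le H/2$, and for all $\ell<H$ when $S\ge H$. At $\ell=H$ it is zero, since a single batch shows the whole episode.

## 4 Conclusions and Future Work

We determined the minimax regret of learning ABPs, up to logarithms, in the regimes above. There, the hypothesis that longer lookahead lowers the regret fails in the worst case.

Three questions remain. First, when $S<H$ and $\ell$ is close to $H$, our bounds differ by a factor $\sqrt{H/(H-\ell)}$. Second, our hard instances use correlations within a step, and fully independent outcomes might allow a better rate. Third, we do not know whether the term $H^2S^2$ can be removed, as was done for standard RL in [11].

---

## A Additional Notations

Put $\alpha=8L/\eta$, $\lambda=\rho/H$ and $\zeta=\eta H^2$. Then $S\eta\le\lambda$, $\zeta\le H\le\alpha$ and $\gamma=2^{10}L\alpha$.

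Let $\mathcal V$ be the set of functions with $0\le V\le c$. It contains $V^*$ and every $\bar V^k$. When $(x,B)$ is clear, $\mathfrak Q(V)$ denotes the random variable $\mathfrak Q(x,B;I,V)$ for a fresh $I$. It lies in $[0,H]$ for $V\in\mathcal V$.

**Stable nodes.** Define
$$U^k=\bar V^k-V^*+\zeta,\qquad Y^k=c-\bar V^k.$$
As $k$ grows, $U^k$ is non-increasing and $Y^k$ is non-decreasing. For $k_0\le k$, let $\chi^{k_0,k}(x)$ be the indicator that
$$Y^k(x)>0\quad\text{and}\quad \bar V^{k_0}(x)-\bar V^k(x)\le\rho\min\{U^k(x),Y^k(x)\}.$$
The drop in the bonus of the played length is
$$g^{k_0,k}(x)=\beta^{k_0}(x,B^k(x))-\beta^k(x,B^k(x))\in[0,m].$$

**Sums over an episode.** With $x_i^k$ ranging over the batch starts of episode $k$, define
$$X_k=\sum_i\frac1{n^k(x_i^k,B^k(x_i^k))},\qquad G_k=\sum_{j=0}^{L-1}\sum_i\big(\chi^{\langle k\rangle_j,k}\,g^{\langle k\rangle_j,k}\big)(x_i^k).$$
Then $0\le X_k\le H$ and $0\le G_k\le HmL$. Let $\mathbb E_k$ condition on the earlier episodes and on $x_1^k$. We write $w_k=\mathbb E_kX_k$ and $\Sigma_k[F]=\mathbb E_k\sum_iF(x_i^k)$.

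**A lower reference value.** Let $\mathrm{Ret}(x)$ be the random total reward of $\pi^*$ from a new batch at $x$, and let
$$V^\circ(x)=-\eta^{-1}\ln\mathbb E\, e^{-\eta\,\mathrm{Ret}(x)}.$$
Then $V^\circ\in\mathcal V$, and Hoeffding's lemma gives $V^\circ\ge V^*-\zeta/8$.

## B Good Events

### B.1 The First Good Event: Concentration

Let $\mathbb G_1$ be the event that, for all $k\le K$, all $x,B$ and all $V\in\mathcal V$,
$$|(\hat T^kV-TV)(x,B)|\le\eta\operatorname{Var}\mathfrak Q(V^*)+\lambda\operatorname{Var}[\mathfrak Q(V)-\mathfrak Q(V^*)]+\frac{\alpha}{n^k(x,B)},\tag{1}$$
$$\hat T^kV^\circ(x,B^*(x))\ge V^\circ(x)-\frac\alpha{n^k(x,B^*(x))}.\tag{2}$$

**Lemma 1.** $\Pr(\mathbb G_1)\ge1-\delta/2$.

*Proof.* A length is chosen before its lookahead is seen. So the successive samples of a fixed $(x,B)$ can be taken to be an initial segment of an i.i.d. sequence. With no samples, both inequalities follow from $\alpha\ge H$. Fix $(x,B)$ and a sample size $N\in[K]$.

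If $\theta|Z-\mathbb EZ|\le1$, then $e^u\le1+u+u^2$ for $u\le1$ and Chernoff's bound show that the sample mean satisfies
$$|\bar Z_N-\mathbb EZ|\le\theta\operatorname{Var}Z+\frac{t}{\theta N}$$
except with probability $2e^{-t}$. Apply this to $\mathfrak Q(V^*)$ with $(\theta,t)=(\eta,L)$. Apply it also to $\mathfrak Q(V)-\mathfrak Q(V^*)$ with $(\theta,t)=(\lambda,SL)$, for each $V\in\mathcal V$ with values in $\frac1K\mathbb Z$. Only the values at step $h+B$ matter, so there are at most $(2HK)^S$ choices.

Rounding an arbitrary $V$ to this grid changes the left side of (1) by at most $2/K$ and the variance term by at most $2\lambda H/K\le1/K$. Thus (1) follows from
$$\frac L{\eta N}+\frac{SL}{\lambda N}+\frac3K\le\frac{3L}{\eta N}\le\frac\alpha{N+1}.$$

For (2), let $Z=R+V^\circ(x')$, where $R$ and $x'$ are the reward and endpoint of one batch of $\pi^*$. The tower rule gives $\mathbb Ee^{-\eta Z}=e^{-\eta V^\circ(x)}$. By Markov's inequality, $\bar Z_N\ge V^\circ(x)-L/(\eta N)$ except with probability $e^{-L}$. Also, $\mathfrak Q(V^\circ)\ge Z$.

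The failure probability for one triple $(x,B,N)$ is at most $3e^{-L}+2(2HKe^{-L})^S\le7HKe^{-L}$. There are at most $SH^2K$ triples. ∎

### B.2 Quasi-Optimism Under the First Good Event

**Lemma 2.** *Under $\mathbb G_1$, $\bar V^k\ge V^*-\zeta/8$ for all $k$. In particular, $\zeta/2\le U^k\le2H$.*

*Proof.* We show $\bar Q^k(x,B^*(x))\ge V^\circ(x)$ by induction on $k$ and backward induction on $h$. For $k=0$, this is $c\ge V^\circ$. For $k\ge1$, the first argument of the minimum defining $\bar Q^k$ is at least $V^\circ(x)$ by induction. Since $\bar V^k\ge V^\circ$ at later steps, the second is at least $\hat T^kV^\circ+\alpha/n^k$, and (2) applies. ∎

### B.3 The Second Good Event: Cumulative Concentration

Let $\mathbb G_2$ be the event that
$$\sum_kw_k\le2\sum_kX_k+2HL\quad\text{and}\quad\sum_kG_k\le2\sum_k\mathbb E_kG_k+HmL^2.$$

**Lemma 3.** $\Pr(\mathbb G_2)\ge1-\delta/2$.

*Proof.* On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. Hence the exponentials of the partial sums of $(w_k/2-X_k)/H$ and of $(G_k-2\mathbb E_kG_k)/(HmL)$ are supermartingales. Each exceeds $e^L$ at time $K$ with probability at most $e^{-L}\le\delta/4$. ∎

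## C Regret Analysis

*Proof of Theorem 1.* We work under $\mathbb G_1\cap\mathbb G_2$ and use three estimates, proved below in Lemmas 4, 5 and 7:
$$\mathrm{Reg}(K)\le11K\zeta+4\gamma m\sum_kw_k,$$
$$\mathbb E_kG_k\le\frac{64L\zeta}\gamma+\frac{w_k}{32},\qquad\sum_kX_k\le O(SHm^2L^4)+4\sum_kG_k.$$
Combining the last two with $\mathbb G_2$ gives
$$\sum_kw_k\le O(SHm^2L^4)+16\sum_k\mathbb E_kG_k\le O(SHm^2L^4)+\frac{2^{10}KL\zeta}\gamma+\frac12\sum_kw_k.$$
Solving for $\sum_kw_k$ and substituting in the first estimate yields
$$\mathrm{Reg}(K)=O\big(SHm^3L^6/\eta+mL\eta H^2K\big).$$
The choice of $\eta$ gives the stated bound. ∎

All lemmas in the rest of this appendix assume $\mathbb G_1$.

### C.1 Bounding the Variance Terms

In C.1 and C.2 we fix $k$ and omit it from the notation. At a node $x$, all quantities are evaluated at $B=B^k(x)$. The variables $R$ and $x'$ are the reward and endpoint of the batch played by $\pi^k$, so $\mathfrak Q(\bar V)=R+\bar V(x')$. Define
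$$v=\eta\operatorname{Var}\mathfrak Q(V^*)+\lambda\operatorname{Var}[\mathfrak Q(\bar V)-\mathfrak Q(V^*)],\qquad\varepsilon=v+\gamma\beta+\frac{2\alpha}n,\qquad\mathcal E=\Sigma[\varepsilon].$$
By the update rule, (1) and $1/K\le\alpha/n$,
$$\bar V(x)\le T\bar V(x,B)+\varepsilon(x)=\mathbb E[R+\bar V(x')]+\varepsilon(x).\tag{3}$$

**Lemma 4.** *We have $\Sigma[v]\le5\zeta+16\rho\mathcal E$ and $\mathcal E\le10\zeta+4\gamma mw$. The regret of episode $k$ is at most $\zeta+\mathcal E$.*

*Proof.* Let $Z_1=R+\bar V(x')\in[0,H]$. Then $Z_1^2\le\bar V(x')^2+2HR$. By (3),
$$(\mathbb EZ_1)^2\ge(\bar V(x)-\varepsilon)_+^2\ge\bar V(x)^2-2H\varepsilon.$$
Subtracting and telescoping over the batches gives $\Sigma[\operatorname{Var}Z_1]\le2H^2+2H\mathcal E$.

Let $Z_2=\mathfrak Q(\bar V)-\mathfrak Q(V^*)+\zeta$. Lemma 2 gives $Z_2\ge0$, and $\mathfrak Q(V^*)\ge R+V^*(x')$ gives $Z_2\le U(x')$. By (3) and $TV^*\le V^*$,
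$$\mathbb EU(x')\ge\mathbb EZ_2\ge U(x)-\varepsilon(x).\tag{4}$$
Hence $\operatorname{Var}Z_2\le\mathbb E[U(x')^2]-U(x)^2+4H\varepsilon$. Since $U=\zeta$ at terminal nodes, $\Sigma[\operatorname{Var}Z_2]\le\zeta^2+4H\mathcal E$.

Now $\mathfrak Q(V^*)=Z_1-Z_2+\zeta$ and $\eta\le\lambda$, so $v\le2\eta\operatorname{Var}Z_1+3\lambda\operatorname{Var}Z_2$. Together with $3\lambda\zeta\le1$, this proves the first claim. The second follows from $\mathcal E\le\Sigma[v]+2\gamma mw$ and $16\rho\le1/2$. For the third, telescoping (3) gives $\bar V(x_1)-V^{\pi^k}(x_1)\le\mathcal E$, and we apply Lemma 2. ∎

### C.2 Bounding the Bonus Drops

**Lemma 5.** *For every $k_0\in[k]$,*
$$\Sigma\big[\chi^{k_0,k}g^{k_0,k}\big]\le\frac{64\zeta}\gamma+\frac w{32L}.$$

*Proof.* Write $\chi$ and $g$ for the two factors. Define
$$\Psi=\min\{\bar V^{k_0}-\bar V,\ \rho U,\ \rho Y\},\qquad f(u)=u-\frac{u^2}{4H},\qquad d(x)=\mathbb EU(x')-U(x)+\varepsilon(x).$$
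Then $0\le\Psi\le H$, and $\Psi=0$ at terminal nodes. On $[0,H]$, the function $f$ is concave with slope in $[1/2,1]$. By (4), $d\ge0$. We claim that at every nonterminal node,
$$\frac\gamma4\chi g\le f(\Psi(x))-\mathbb Ef(\Psi(x'))+3v+\frac{3\alpha}n+\rho(\varepsilon+d).\tag{5}$$

**Case $\chi(x)=0$.** Here $\Psi(x)$ equals $\rho U(x)$ or $\rho Y(x)$. By the definition of $d$, $\mathbb EU(x')\le U(x)+d$. Since $R\le B$, we have $Y(x')\le c(x)-R-\bar V(x')$, so (3) gives $\mathbb EY(x')\le Y(x)+\varepsilon$. In either situation,
$$\mathbb E\Psi(x')\le\Psi(x)+\rho(\varepsilon+d).$$
Jensen's inequality and the slope bound give (5).

**Case $\chi(x)=1$.** Here $\Psi(x)=\bar V^{k_0}(x)-\bar V(x)$, and
$$\bar Q^{k_0}(x,B)\le\bar V^{k_0}(x)\le\bar V(x)+\rho Y(x)<c(x).$$
Thus $\bar Q^{k_0}(x,B)$ equals the rounded estimate computed in some episode $i\le k_0$. Let $W=\bar V+\Psi$. Then $W\in\mathcal V$ and $W\le\bar V^{k_0}\le\bar V^i$. By monotonicity and (1),
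$$\bar V^{k_0}(x)\ge\hat T^iW+\gamma\beta^i\ge TW-\eta\operatorname{Var}\mathfrak Q(V^*)-\lambda\operatorname{Var}[\mathfrak Q(W)-\mathfrak Q(V^*)]+\gamma\beta^i-\frac\alpha{n^i}.\tag{6}$$

Put $Z=\mathfrak Q(W)-\mathfrak Q(\bar V)$. Evaluating $W$ along the played actions shows that $\Psi(x')\le Z\le H$. The two variance terms in (6) sum to at most $2v+2\lambda\operatorname{Var}Z$.

Next, $1/n^i-1/n$ is one of the nonnegative summands of $\beta^i-\beta$, and $\beta^i-\beta\ge g$. Therefore
$$\gamma\beta^i-\frac\alpha{n^i}\ge\gamma\beta-\frac\alpha n+(\gamma-\alpha)(\beta^i-\beta)\ge\gamma\beta-\frac\alpha n+\frac\gamma2g.$$
Subtracting (3) from (6) now yields
$$\Psi(x)-\mathbb EZ\ge\frac\gamma2g-\Big(2\lambda\operatorname{Var}Z+3v+\frac{3\alpha}n\Big).$$
Since the slope of $f$ lies in $[1/2,1]$,
$$f(\Psi(x))-f(\mathbb EZ)\ge\frac\gamma4g-\Big(2\lambda\operatorname{Var}Z+3v+\frac{3\alpha}n\Big).$$
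Finally,
$$f(\mathbb EZ)=\mathbb Ef(Z)+\frac{\operatorname{Var}Z}{4H}\ge\mathbb Ef(\Psi(x'))+2\lambda\operatorname{Var}Z,$$
which proves (5).

**Summing over the batches.** We have $f(\Psi(x_1))\le\rho U(x_1)$ and $\Sigma[d]=\zeta-U(x_1)+\mathcal E$. So (5) and Lemma 4 give
$$\frac\gamma4\Sigma[\chi g]\le\rho(\zeta+2\mathcal E)+3\Sigma[v]+3\alpha w\le16\zeta+(200\rho\gamma m+3\alpha)w.$$
Both $800\rho m$ and $12\alpha/\gamma$ are at most $1/(64L)$, and the lemma follows. ∎

### C.3 Bounding the Counts

Fix a node $x$ and omit it from the notation. A *visit* is an episode in which a batch starts at $x$.

**Lemma 6.** *For any interval of episodes that starts at $k_0$, the sums over its visits satisfy*
$$\sum_k\frac1{n^k(B^k)}\le2mL+4\sum_kg^{k_0,k}.$$

*Proof.* Give visit $k$ the level $r=\lfloor\log_2n^k(B^k)\rfloor\in\{0,\dots,L-1\}$. Let $F_r$ be the smallest $B$ with $n^{k_0}(B)<2^{r+1}$. Then $F_r\le B^k$.

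For each level that occurs, split $\{F_r,\dots,2^{m-1}\}$ into at most $m$ dyadic blocks. Let $u$ be the first element of the block that contains $B^k$, and call $(r,u)$ the type of the visit. There are at most $mL$ types. Note that $u=\langle B^k\rangle_j$ for some $j<m$, and that $n^{k_0}(u)<2^{r+1}$.

The first $2^{r+1}$ visits of a type contribute at most $2$ to the left side. All of them use lengths at least $u$. At any later visit of this type, therefore, $n^k(u)\ge2n^{k_0}(u)$, and
$$g^{k_0,k}\ge\frac1{n^{k_0}(u)}-\frac1{n^k(u)}\ge2^{-r-2}\ge\frac1{4n^k(B^k)}.\qquad∎$$

**Lemma 7.** $\sum_kX_k\le O(SHm^2L^4)+4\sum_kG_k$.

*Proof.* The episodes with $Y^k=0$ form an initial interval. In this interval, $B^k$ is the largest element of the shrinking set $\{B:\bar Q^k(B)=c\}$, so it is non-increasing. The $i$-th visit thus has $n^k(B^k)=i$, and these visits contribute at most $1+\ln K\le L$.

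In the remaining episodes, rounding ensures $Y^k\ge1/K$. By Lemma 2, the non-decreasing ratio $Y^k/U^k$ lies in $[1/(2HK),\,2H/\zeta]$. Since $\ln(4K/\eta)=O(L)$, these episodes split into $O(L/\rho)$ intervals on which the ratio grows by a factor of at most $1+\rho$.

On such an interval, $Y^k$ and $U^k$ each change by a factor of at most $1+\rho$. Because
$$\bar V^{k_0}-\bar V^k=U^{k_0}-U^k=Y^k-Y^{k_0},$$
we get $\chi^{k_0,k}=1$ for all $k_0\le k$ in the interval.

Split each interval into at most $2L$ dyadic blocks of episodes, giving $O(mL^3)$ blocks in total. If a block has length $2^j$, then $j<L$, and its first element is $\langle k\rangle_j$ for each $k$ in it. Apply Lemma 6 to every block. The constant terms total $O(m^2L^4)$, and each remaining term $g^{\langle k\rangle_j,k}(x)$ is a distinct summand of $G_k$. Summing over the $SH$ nodes completes the proof. ∎

## D Computational Complexity

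For an observed batch of length $B$, the forward recursion of [1, Section 3.1] finds the best reward to every reachable endpoint, for all prefixes, in $O(SAB)$ time. Each stored prefix then gives $\mathfrak Q$ in $O(S)$ time. An episode adds $H$ prefixes. Episode $k$ therefore takes $O(SAH+SHk+SH\ell m)$ time.

## E Lower Bounds

Auxiliary symbols in this appendix are local. Additional actions copy action 2, and unused states are unreachable. Let $M=\lfloor H/4\rfloor$. The absorbing state $s_+$ pays $1$ in each of the last $M$ steps, and the absorbing state $s_-$ pays nothing. Unspecified rewards are zero. In all constructions, $s_+$ is entered by step $H-M+1$, so reaching it is worth exactly $M$.

We use the following **two-lane choice**. An action selects one of two absorbing states, which pay independent $\mathrm{Ber}(1/2)$ rewards at every step. Seeing $j$ rewards of each before choosing raises the optimal value by $\Gamma_j=\frac12\mathbb E|D_j|$, where $D_j$ is the difference of two independent $\mathrm{Bin}(j,1/2)$ variables. One more step changes the conditional mean of $|D_j|$ only when $D_j=0$, so
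$$\Gamma_{j+1}-\Gamma_j=\frac14\Pr(D_j=0)=\frac14\binom{2j}j4^{-j}\ge\frac1{8\sqrt{j+1}}.\tag{7}$$

### E.1 Proof of Theorem 2

**The environment.** Let $n=\lfloor S/6\rfloor$, $J=\lfloor(H-\ell)/4\rfloor$ and $p=1/(4J)$. Step 1 leads to a uniformly random state $u_i$, $i\in[n]$. Round $r\in[J]$ has two steps, each with a coin shared by all states and actions of the round.

- At step $2r$, with probability $p$ the agent is sent to a *fork*. Otherwise, action $a\in\{1,2\}$ leads from $u_i$ to $u_{i,a}$.
- At step $2r+1$, with probability $p$ the round *resolves*: $u_{i,a}$ leads to $s_+$ if a bit $\xi_{r,i,a}$ equals $1$, and to $s_-$ if not. Otherwise, all $u_{i,a}$ lead to the same uniformly random $u_{i'}$, or to $s_-$ if $r=J$.

The unknown parameter is $\sigma\in\{1,2\}^{J\times n}$. The pairs $(\xi_{r,i,1},\xi_{r,i,2})$ are independent. Each equals $(0,0)$ or $(1,1)$ with probability $(1-\theta)/2$ apiece. Only action $\sigma_{r,i}$ has a one with probability $(\theta+\epsilon)/2$, and only the other action has a one with probability $(\theta-\epsilon)/2$.

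The fork is designed so that seeing fewer than $\ell$ steps from it loses at least $\Delta$.

- In case (a), it is a two-lane choice. By (7), we may take $\Delta=1/(8\sqrt\ell)$.
- In case (b), its actions enter two chains of $\ell-1$ states. At their ends, a fair coin sends one chain to $s_+$ and the other to $s_-$. Here $\Delta=M/2$. If $\ell=1$, the requirement is vacuous and the fork is absorbing.

At most $S$ states are used. Set $\theta=\Delta/M$ and $\epsilon^2=n/(16pK)$. Since $nJ\le SH/24$, the assumption on $K$ gives $\epsilon\le\theta^2/2$ in both cases.

**Regret decomposition.** We compare with the ABP that plays $\sigma_{r,i}$, uses length $\ell$ optimally at the fork, and uses length $1$ elsewhere. Say that the learner *peeks* in round $r$ if steps $2r$ and $2r+1$ lie in the same batch. This is decided before any randomness of step $2r$ or later is seen.

Given that the learner reaches round $r$, a peek loses at least $p\Delta$ through the fork and gains at most $pM\theta/2$ through the bits. Its net cost is thus at least $pM\theta/2$. Without a peek, entering the wrong $u_{i,a}$ costs $pM\epsilon$.

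Let $C_{r,i}$ be the event that an episode reaches $\{u_{i,1},u_{i,2}\}$ in round $r$. It does not depend on the learner, and its probability lies in $[1/(2n),1/n]$. Among the episodes where it occurs, let $Z_{r,i}$ count those with a peek, and let $W_{r,i}$ count those with no peek and the wrong action. The expected regret is at least
$$pM\sum_{r,i}\mathcal R_{r,i}(\sigma),\qquad\text{where}\quad\mathcal R_{r,i}(\sigma)=\mathbb E_\sigma\Big[\frac\theta2Z_{r,i}+\epsilon W_{r,i}\Big].$$

**Testing.** Let $\sigma$ and $\sigma'$ differ only at $(r,i)$. We claim that
$$\mathcal R_{r,i}(\sigma)+\mathcal R_{r,i}(\sigma')\ge\frac{\epsilon K}{4n}.\tag{8}$$
If $\mathbb E_\sigma Z_{r,i}\ge\theta K/n$, this follows from $\epsilon\le\theta^2/2$. Assume otherwise.

The affected bits are seen only when $C_{r,i}$ occurs and the round resolves. A peek reveals the pair, with KL divergence $\epsilon\ln\frac{\theta+\epsilon}{\theta-\epsilon}\le4\epsilon^2/\theta$. Without a peek, one bit is revealed, with divergence at most $4\epsilon^2$. By the chain rule, the divergence between the laws of the histories is at most
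$$4p\epsilon^2\Big(\frac Kn+\frac{\mathbb E_\sigma Z_{r,i}}\theta\Big)\le\frac{8p\epsilon^2K}n=\frac12.$$
With the additional feedback in case (b), the pair is still seen only on the same event. Since $\theta=1/2$, the bound $8p\epsilon^2K/n$ still holds. By Pinsker's inequality, the total variation distance is at most $1/2$.

Given the history before an episode, let $q_a$ be the probability of $C_{r,i}$ with no peek and action $a$. This function of the history is the same under both parameters, and $q_1+q_2\le\Pr(C_{r,i})$. Hence
$$\mathbb E_\sigma q_{\sigma_{r,i}}+\mathbb E_{\sigma'}q_{\sigma'_{r,i}}\le\tfrac32\Pr(C_{r,i}).$$
The two probabilities that the episode is counted in $Z_{r,i}+W_{r,i}$ therefore sum to at least $1/(4n)$. As $\theta/2\ge\epsilon$, this proves (8).

Averaging over $\sigma$, some environment has expected regret at least
$$pM\cdot nJ\cdot\frac{\epsilon K}{8n}=\frac M{64}\sqrt{nJK}.$$
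The bounds $M\ge H/8$, $n\ge S/12$ and $J\ge(H-\ell)/8$ finish the proof. ∎

### E.2 Proof of Theorem 3

Here the length of the first batch acts as the arm of a bandit problem.

**The environment.** Set
$$n=\lfloor S/12\rfloor,\quad\mathcal T=\{3,\dots,M+2\},\quad D=M+3\le\ell,$$
$$\Delta=\frac1{32H^{3/2}},\quad\theta=\frac\Delta{2M},\quad\kappa=\frac K{3n},\quad\epsilon^2=\frac M{256\kappa}.$$
The assumption on $K$ gives $\epsilon\le2\theta^2/(nM)\le\theta/8$.

The initial state is $u_i$, with $i$ uniform in $[n]$. Let $\tau\in\{2,\dots,\ell+1\}$ be the step at which the second batch starts. Step 1 selects one of three branches uniformly, the same for both actions. The learner chooses $\tau$ before seeing the branch.

1. In the first branch, the action at step 1 is a two-lane choice with rewards scaled by $1/(4H)$. Its optimal value $\Lambda(\tau)$ lies in $[0,1/4]$. By (7), $\Lambda(t+1)-\Lambda(t)\ge\Delta$.
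2. In the second, the agent waits until step $D$ and then chooses between two absorbing states. At step $\ell+1$, one of them, selected by a fair coin, pays $1$. The optimal value is $1$ if $\tau\le D$, and $1/2$ otherwise.
3. In the third, the agent stays at $u_i$ until it chooses to exit. For $t\in\mathcal T$, the exit action at step $t-1$ pays $1/4-\Lambda(t)$ and leads to $e_i$. We call $t$ the *exit time*. From $e_i$, at step $t$, the agent chooses state $x_i$ or $y_t$. It waits there until step $D$, and then moves to $s_+$ if the corresponding bit $X_i$ or $Y_t$ equals $1$, and to $s_-$ otherwise. Never exiting pays nothing.

This uses $3n+M+7\le S$ states.

The bits depend on a parameter $\sigma\in(\mathcal T\cup\{0\})^n$. With probability $1-\theta$, all $X_i$ equal one fair coin and all $Y_t$ equal another, independent one. With probability $\theta$, the $Y_t$ are independent and fair, and each $X_i$ independently differs from $Y_{\sigma_i}$ with probability $1/2+2\epsilon/\theta$. In this second case, $X_i$ is an independent fair coin if $\sigma_i=0$.

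Thus every bit is fair, and $(X_i,Y_t)$ is uniform unless $t=\sigma_i$. Moreover,
$$\mathbb E\max\{X_i,Y_t\}=\tfrac34+\epsilon\mathbf 1\{t=\sigma_i\},\qquad\Pr(\text{some bit equals }1)\le\tfrac34+\theta.$$

**Regret decomposition.** Call an episode in the third branch a *pull of $t$* if both $\tau$ and the exit time equal $t$. Otherwise, call it *irregular*. For a pull of $t$, the three branch values sum to at most
$$\tfrac54+\tfrac34M+M\epsilon\mathbf 1\{t=\sigma_i\}.$$
An ABP attains this by making its second batch as long as possible.

Irregular episodes fall into three cases, each determined before the bits are seen.

| Case | Upper bound on the sum of the branch values |
|---|---|
| $\tau>D$ | $1+M(3/4+\theta)$ |
| $\tau\le D$ and the exit time is below $\tau$, so the choice at $e_i$ is blind | $3/2+M/2$ |
| $\tau\le D$ and the agent is still at $u_i$ at step $\tau$ | $5/4-\Delta+M(3/4+\theta)$ |

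Each entry is at most $5/4+3M/4-\Delta/2$. Let $Z$ count the irregular episodes, and let $N_{i,t}$ count the pulls of $t$ from $u_i$. The branches are equally likely and independent of $\tau$, so the expected regret is at least
$$\frac\Delta2\mathbb E_\sigma Z+M\epsilon\sum_{i:\sigma_i\ne0}\big(\kappa-\mathbb E_\sigma N_{i,\sigma_i}\big).\tag{9}$$

**Testing.** Suppose that the expected regret is at most $M\epsilon K/6$ for every $\sigma$. Then (9) gives $\mathbb E_\sigma Z\le\epsilon K/(6\theta)\le\theta\kappa/M$.

Fix $i$ and all other coordinates of $\sigma$. Let $P_t$ be the law of the history when $\sigma_i=t$, with expectation $\mathbb E_t$. Only pulls of $t$ from $u_i$ and irregular episodes distinguish $P_0$ from $P_t$.

For $z\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+z))\le4z^2$. A pull therefore contributes at most $16\epsilon^2$. An irregular episode contributes at most $16\epsilon^2/\theta$, even if it reveals all the bits and the mixture component. Since $\sum_t\mathbb E_0N_{i,t}\le\kappa$,
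$$\frac1M\sum_{t\in\mathcal T}\mathrm{KL}(P_0\|P_t)\le16\epsilon^2\Big(\frac\kappa M+\frac{\mathbb E_0Z}\theta\Big)\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Given the earlier episodes, the probability of a pull of $t$ from $u_i$ is at most $1/(3n)$ and does not depend on $\sigma$. Hence, as $M\ge8$,
$$\frac1M\sum_t\mathbb E_tN_{i,t}\le\frac\kappa M+\frac\kappa4\le\frac{3\kappa}8.$$
Averaging (9) over $\sigma\in\mathcal T^n$ gives expected regret at least $5M\epsilon K/24$, a contradiction. Some environment therefore has expected regret above
$$\frac{M\epsilon K}6=\frac M{96}\sqrt{3nMK}\ge10^{-4}\sqrt{H^3SK}.\qquad∎$$
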